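# ONE EXPONENTIAL MOMENT SUFFICES: A SHORT PROOF OF THE NEAR CATE RISK BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph-regularized regression on doubly robust pseudo-outcomes satisfies a finite-sample risk bound for the conditional average treatment effect (CATE). This bound is the main theorem of the paper that introduced Neighborhood Effect-Aware Regularization (NEAR). Its proof combines three concentration arguments, one of them a tail inequality for quadratic forms of sub-Gaussian vectors. We prove the theorem with a single Chernoff argument. An elementary scalar inequality controls an entire cell of a uniform cover at once, so the norm of the noise never has to be bounded. The assumptions and quantifiers are unchanged, the remainder is slightly smaller, and the failure probability drops from $3\alpha/4$ to $\alpha/4$.

## 1 INTRODUCTION

Two-stage estimators of the CATE regress a noisy, estimated target on the covariates. NEAR (Anonymous, 2027) stabilizes this regression with a graph penalty built from first-stage effect estimates. Theorem 1 of that paper compares the penalized risk of the fit with the best penalized risk in a bounded function class. Its constants are explicit, and the graph and nuisance estimates may depend on the training sample.

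The original proof replaces each function by a nearby center of a finite cover and applies concentration at the centers. The replacement leaves a random remainder, equal to the covering radius times the empirical norm of the noise. Bounding this norm with the stated constant is the most technical step of the proof. This raises a question:

> *Can the full risk bound be proved without any separate estimate on the size of the noise?*

It can, by making the replacement inside the exponential moment, one observation at a time. Allowing a prediction to move by $t$ then multiplies the usual sub-Gaussian bound by a factor that is affine in $t$. This factor contributes only a deterministic term to the final inequality.

**Contributions.**

1. We bound the expected maximum of $e^{a\xi}$ over an interval of coefficients $a$, for sub-Gaussian $\xi$, using only convexity and Cauchy–Schwarz.
2. We deduce the NEAR risk bound, in a slightly stronger form, from one exponential moment. The only other probabilistic tools are Hoeffding's lemma and Markov's inequality.

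## 2 RELATED WORK

**The NEAR risk bound.** The theorem and its setting are due to Anonymous (2027), whose score is a stabilized form of the doubly robust (DR) pseudo-outcome studied by Kennedy (2023). We know of no proof of this theorem other than theirs. We keep their routine steps: comparing the fitted score with a reference score, applying Hoeffding's lemma to the squared error, and comparing objective values. Each step is carried out here, and none of their lemmas is assumed.

**Discretization remainders.** Covering arguments commonly treat the remainder separately. Schmidt-Hieber (2020, Lemma 4) bounds it in expectation under Gaussian noise. Balázs et al. (2016, Theorem 1) require a high-probability bound on the empirical mean of a Lipschitz modulus. The NEAR proof uses the quadratic-form inequality of Hsu et al. (2012). Liu et al. (2025) obtain a slightly weaker norm bound by spherical averaging and estimates on Bessel functions. Our argument has no random remainder to bound.

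**Envelopes and chords.** Dominating a cell of functions by one envelope is a classical device (Wald, 1949). The closest precedent for our use of it is Zhang (2006, Definition 3.2 and Corollary 3.3), where a cell of densities with upper-bracketing radius $r$ costs a factor $(1+r)^n$. Bounding an exponential by its chord is the idea of Hoeffding (1963). Our Cauchy–Schwarz step is the one behind Le Cam's comparison of total variation and Hellinger distance (Tsybakov, 2009, Lemma 2.3). Lemma 1 combines these last two ideas. We have not seen it stated, although so elementary an inequality may be known.

## 3 PROBLEM SETUP

**Data and estimand.** Let $(X_i,A_i,Y_i)$, $i=1,\dots,n$, be i.i.d. copies of $(X,A,Y)$, with $A\in\{0,1\}$. Put
$$e(x)=\Pr(A=1\mid X=x),\qquad \mu_a(x)=\mathbb E[Y\mid X=x,A=a],\qquad \tau=\mu_1-\mu_0 .$$
Consistency, unconfoundedness and overlap identify $\tau$ as the CATE and play no further role. The risk of a function $f$ is $\mathcal R(f)=\int (f-\tau)^2\,dP_X$.

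**Scores.** Fix $q\in(0,1/2)$ and $d_0\ge0$. Let $h(p)=1/(p+d_0)$ for $p\ge q$, and $h(p)=0$ otherwise. The reference score is $Z^0=\tau(X)+\varepsilon$, where
$$\varepsilon=\bigl\{A\,h(e(X))-(1-A)\,h(1-e(X))\bigr\}\,\{Y-\mu_A(X)\}. \tag{1}$$
The fitted score $\widehat Z$ is the same expression with finite estimates $\widehat\mu_0,\widehat\mu_1$ and an estimate $\widehat e\in[0,1]$ in place of $\mu_0,\mu_1,e$, including inside $\tau$. A subscript $i$ denotes evaluation at observation $i$. Set $\zeta_n^2=\frac1n\sum_i(\widehat Z_i-Z_i^0)^2$.

**Second-stage objective.** For graph weights $w_{ij}\ge0$ and $\lambda\ge0$, let
$$\Omega(f)=\sum_{i<j}w_{ij}\{f(X_i)-f(X_j)\}^2,\qquad \widehat J(f)=\frac1n\sum_i\{f(X_i)-\widehat Z_i\}^2+\lambda\Omega(f).$$

## 4 METHOD

Call $\xi$ *$\gamma$-sub-Gaussian*, for $\gamma\ge0$, if $\mathbb Ee^{r\xi}\le e^{r^2\gamma^2/2}$ for all real $r$. For one coefficient $b\in[-B,B]$, this gives $\mathbb Ee^{b\xi}\le e^{\gamma^2B^2/2}$. The next lemma lets the coefficient move by up to $t$ after $\xi$ is observed. Write
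$$I(b)=[b-t,b+t]\cap[-B,B].$$

**Lemma 1** (Exponential moment over an interval)**.** *Let $\xi$ be $\gamma$-sub-Gaussian, and let $B>0$, $t>0$ and $|b|\le B$. Then*
$$\mathbb E\max_{a\in I(b)}e^{a\xi}\le(1+\gamma t)\,e^{\gamma^2B^2/2}. \tag{2}$$

Appendix A.1 contains the proof. In the application, $b$ is the prediction of a cover center at $X$, and $I(b)$ contains the predictions of all functions in its cell.

## 5 UNIFORM DEVIATION AND CATE RISK

### 5.1 FROM ONE INTERVAL TO THE FUNCTION CLASS

**Assumption 1** (Noise and function class)**.** *Almost surely $|\tau(X)|\le T$. Given $(X,A)$, the residual $Y-\mu_A(X)$ is $\nu$-sub-Gaussian. The class $\mathcal F$ is deterministic, and its members are measurable with $\|f\|_\infty\le B$. For $t>0$, some deterministic set $\mathcal C\subseteq\mathcal F$ with $\log|\mathcal C|\le H_{\mathcal F}(t)$ is a $t$-cover of $\mathcal F$ in the uniform norm.*

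These are the hypotheses of Anonymous (2027), except that we do not need compactness of $\mathcal F$. Fix $t>0$ and $\alpha\in(0,1)$, and put
$$D=B+T,\qquad \sigma=\nu/q,\qquad v=H_{\mathcal F}(t)+\log(8/\alpha),$$
$$\Gamma_n=4Dt+D^2\sqrt{\frac v{2n}},\qquad \Pi_n^\circ=\sigma\Bigl[B\sqrt{\frac{2v}n}+t\Bigr]. \tag{3}$$
We collect all sampling error in one process:
$$W_f=\{f(X)-\tau(X)\}^2-\mathcal R(f)-2\varepsilon f(X),\qquad \Delta(f)=\frac1n\sum_iW_{f,i}. \tag{4}$$

**Lemma 2** (Uniform deviation)**.** *Under Assumption 1 with $B>0$, there is an event of probability at least $1-\alpha/4$ on which $|\Delta(f)|\le\Gamma_n+2\Pi_n^\circ$ for every $f\in\mathcal F$.*

Appendix A.2 contains the proof.

### 5.2 OUT-OF-SAMPLE CATE RISK

**Theorem 1** (CATE function risk)**.** *Under Assumption 1, there is an event of probability at least $1-\alpha/4$ on which the following holds. For all fitted nuisance functions as in Section 3, all nonnegative graph weights, all $\lambda,\epsilon_{\rm opt}\ge0$, and all $\widehat f\in\mathcal F$ with $\widehat J(\widehat f)\le\inf_{\mathcal F}\widehat J+\epsilon_{\rm opt}$,*
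$$\mathcal R(\widehat f)+\lambda\Omega(\widehat f)\le\inf_{g\in\mathcal F}\{\mathcal R(g)+\lambda\Omega(g)\}+2\Gamma_n+4\Pi_n^\circ+4B\zeta_n+\epsilon_{\rm opt}. \tag{5}$$

Appendix A.3 contains the proof. Theorem 1 of Anonymous (2027) asserts (5) with probability at least $1-3\alpha/4$ and with $\Pi_n^\circ$ replaced by
$$\Pi_n=\sigma\Biggl[B\sqrt{\frac{2v}n}+t\sqrt{1+2\sqrt{\frac{u_0}n}+\frac{2u_0}n}\Biggr],\qquad u_0=\log(4/\alpha).$$
Since $\Pi_n^\circ\le\Pi_n$, their theorem follows for every value of the parameters.

## 6 COMPARISON WITH THE ORIGINAL PROOF

| Step | Anonymous (2027) | This note |
|---|---|---|
| Concentration | Three arguments: design, multiplier and noise norm (their Lemmas 5, 8 and 7) | One argument, used with both signs |
| Noise within a cell | Gaussian linearization, a Gaussian quadratic moment, a logarithmic series bound and tail inversion | A chord and Cauchy–Schwarz |
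| Sub-Gaussianity | For the noise vector, given all covariates | For one observation |
| Measurability | Separability of the class | The event is defined by two finite sums |

The usual shortcut around a norm inequality does not recover the stated constant. Applying $e^{|x|}\le e^x+e^{-x}$ to each observation bounds $\frac1n\sum_i|\varepsilon_i|$ by $\sigma\sqrt{2\log2+2u_0/n}$ with probability at least $1-\alpha/4$. This tends to about $1.18\sigma$, whereas the corresponding factor in $\Pi_n$ tends to $\sigma$. Lemma 1 avoids that loss.

## 7 CONCLUSION

The NEAR risk bound follows from a scalar inequality, one Chernoff argument and the expansion of a square. Bounding each cell inside the exponential moment removes the quadratic-form inequality and lets the design and noise errors be handled together.

**Limitations and future work.** The gain is in the proof and the constants, and the rate is unchanged. As in the original theorem, the bound concerns squared loss over a bounded class, and $\zeta_n$ must be controlled separately. We have not examined the other second-stage losses used with NEAR.

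## A PROOFS

We use Hoeffding's lemma (Hoeffding, 1963): if $V\in[0,L]$ almost surely, then $\mathbb Ee^{s(V-\mathbb EV)}\le e^{s^2L^2/8}$ for all real $s$.

### A.1 THE INTERVAL BOUND

*Proof of Lemma 1.* Put $z=B\xi$ and $y=\gamma^2B^2$, so that $\mathbb Ee^{\pm z}\le e^{y/2}$. For $a\in I(b)$, convexity and $|a-b|\le t$ give
$$e^{a\xi}\le\frac{B+a}{2B}e^{z}+\frac{B-a}{2B}e^{-z}\le\frac{B+b}{2B}e^{z}+\frac{B-b}{2B}e^{-z}+\frac tB|\sinh z| .$$
The right side does not depend on $a$, and its first two terms have total mean at most $e^{y/2}$. Since $\sinh^2z=(\cosh z-1)(\cosh z+1)$, Cauchy–Schwarz gives
$$(\mathbb E|\sinh z|)^2\le(\mathbb E\cosh z)^2-1\le e^y-1\le ye^y .$$
The last term therefore has mean at most $\gamma t\,e^{y/2}$. □

### A.2 THE EXPONENTIAL MOMENT

*Proof of Lemma 2.* The first factor in (1) is a function of $(X,A)$ with absolute value at most $1/q$. Hence $\varepsilon$ is $\sigma$-sub-Gaussian given $(X,A)$, and therefore also given $X$. Put
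$$\beta=(4D+2\sigma)t,\qquad \kappa=D^2/2+2\sigma B,$$
and let $s$ be either of the two numbers $\pm\kappa^{-1}\sqrt{2v/n}$.

Let $f\in\mathcal F$ and $c\in\mathcal C$ satisfy $\|f-c\|_\infty\le t$. Then $(f-\tau)^2$ and $(c-\tau)^2$ differ by at most $2Dt$ almost surely, and so do their means. Also $f(X)\in I(c(X))$. Thus, whenever $|\tau(X)|\le T$,
$$e^{sW_f}\le U_c:=e^{4|s|Dt}\cdot e^{s[\{c(X)-\tau(X)\}^2-\mathcal R(c)]}\cdot\max_{a\in I(c(X))}e^{-2sa\varepsilon}.$$
The maximum is attained at an endpoint, so $U_c$ is measurable.

Apply Lemma 1 conditionally on $X$, with $\xi=-2s\varepsilon$, $\gamma=2|s|\sigma$ and $b=c(X)$. Using $1+x\le e^x$, the third factor has conditional mean at most $\exp(2|s|\sigma t+2s^2\sigma^2B^2)$. The second factor depends only on $X$, and by Hoeffding's lemma its mean is at most $\exp(s^2D^4/8)$. Since $D^4/4+4\sigma^2B^2\le\kappa^2$,
$$\mathbb EU_c\le\exp\bigl(|s|\beta+s^2\kappa^2/2\bigr)=\exp\bigl(|s|\beta+v/n\bigr).$$

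Let $S=\sum_{c\in\mathcal C}\prod_{i=1}^nU_{c,i}$. Almost surely, $e^{ns\Delta(f)}\le S$ for every $f\in\mathcal F$. By independence, $\mathbb ES\le\exp(H_{\mathcal F}(t)+n|s|\beta+v)$, so Markov's inequality gives
$$\Pr\bigl(S>e^{n|s|\beta+2v}\bigr)\le e^{H_{\mathcal F}(t)-v}=\alpha/8 .$$
Take both signs of $s$. With probability at least $1-\alpha/4$, every $f\in\mathcal F$ satisfies
$$|\Delta(f)|\le\beta+\frac{2v}{n|s|}=\beta+\kappa\sqrt{\frac{2v}n}=\Gamma_n+2\Pi_n^\circ .\qquad\square$$

### A.3 THE RISK BOUND

*Proof of Theorem 1.* If $B=0$, then $\mathcal F=\{0\}$ and (5) is immediate. Otherwise work on the event of Lemma 2, which does not involve the nuisance estimates, the graph, $\lambda$ or $\widehat f$.

Let $M=\frac1n\sum_i\{\widehat Z_i^2-\tau(X_i)^2\}$, which does not depend on $f$. Expanding the square gives
$$\widehat J(f)-M=\mathcal R(f)+\lambda\Omega(f)+\Delta(f)-\frac2n\sum_i(\widehat Z_i-Z_i^0)f(X_i).$$
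By Cauchy–Schwarz, the last term has absolute value at most $2B\zeta_n$. So $\widehat J-M$ and $\mathcal R+\lambda\Omega$ differ on $\mathcal F$ by at most $\eta=\Gamma_n+2\Pi_n^\circ+2B\zeta_n$. For every $g\in\mathcal F$,
$$\mathcal R(\widehat f)+\lambda\Omega(\widehat f)\le\widehat J(\widehat f)-M+\eta\le\widehat J(g)-M+\eta+\epsilon_{\rm opt}\le\mathcal R(g)+\lambda\Omega(g)+2\eta+\epsilon_{\rm opt}.$$
The infimum over $g$ yields (5). □
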